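\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Act}{\mathcal A}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\Prompt}{\operatorname{Prompt}}
\newcommand{\SUM}{\mathtt{SUM}}
\newcommand{\ACT}{\mathtt{ACT}}

\title{How Little Attention Does It Take to Compile\\ an Interactive Algorithm?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interactive learner keeps a state, revises it after each action and
observation, and uses it to choose the next action. \citet{wu2026} proved that
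frozen causal Transformers of depth $O(H)$ approximate every regular learner of
this kind over $H$ turns. Their proof routes data with three sharply focused
attention heads, schedules the updates with validity gates, and tracks the
resulting errors. We give a short proof that needs none of these steps. Each
token stores a change of state, so uniform attention recovers the state as a
telescoping sum. One induction shows that the scheme is exact with a continuous
position-wise map, and one limit replaces that map by a ReLU network. The
hypotheses, the prompt, and the depth $H+1$ are those of the original
construction. The new Transformer repeats a single block, has one head with zero
query and key matrices, and has residual width independent of $H$.
\end{abstract}

\section{Introduction}

A Transformer with frozen weights can adapt to the contents of its prompt. When
it acts as an agent, it also influences those contents, because each action
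brings back a record that is appended to the prompt. \citet{wu2026} name this
regime \emph{Agentic In-Context Learning} (Agentic ICL). Their main theorem says
that a causal Transformer can imitate any regular finite-horizon learner,
uniformly over legal histories. Regularized forms of Bayesian experimental
design, bandit algorithms, and Q-learning are examples.

The obstacle is that the learner's state never appears in the prompt. It has to
be rebuilt from the actions and records within one forward pass. The original
proof stores each state at one token and fetches it for the next update. Softmax
attention selects a single token only approximately, so this requires a routing
estimate and an account of how routing errors spread. A system of gates also
delays each update until its input is ready. This leads us to ask:
\begin{quote}
\emph{Must a Transformer select individual tokens in order to run an interactive
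learner?}
\end{quote}
It need not. Every state is the sum of the changes that led to it, and causal
attention with constant scores computes prefix averages exactly. We therefore
store the changes. Our contributions are twofold:
\begin{itemize}[leftmargin=1.4em]
\item \textbf{A short proof of compilation (Section~\ref{sec:compile},
Appendix~\ref{app:proof}).} We prove the full theorem with one induction and one
limit. The proof retains the weight sharing and the depth of the original
construction and removes the term $H$ from its width bound.
\item \textbf{Exact compilation (Section~\ref{sec:compile},
Appendix~\ref{app:exact}).} As a by-product, a learner given by ReLU networks
compiles with no error. The main proof does not use this result.
\end{itemize}

\section{Related Work}

\paragraph{Compilation of interactive learners.}
The framework, the prompt, and the theorem are due to \citet[Theorem~4.1 and
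Appendix~D]{wu2026}, as is the plan of settling one more turn with each
application of a shared block. Their Appendix~E is the closest precedent for our
argument. It treats states that are functions of a sum of per-interaction
statistics, and obtains the sum by rescaling an attention average. Updates that
depend on the previous state in a general way, such as Q-learning, are left there
to the routed construction. We observe that summation covers these too, provided
each block recomputes the summands.

\paragraph{Picard iteration.}
Recomputing all increments from the current prefix sums is discrete Picard
iteration. \citet{shih2023} use it to parallelize diffusion sampling and note
that $k$ rounds make the first $k$ steps exact. \citet{song2021} prove the
corresponding fact for Jacobi iteration, and \citet{gonzalez2026} treats both
methods for general recursions. Lemma~\ref{lem:telescope} is this known
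termination argument, adapted to the agent's prompt. Our contribution is to use
it for compilation, with one Transformer block as one round.

\paragraph{Uniform attention and recurrence.}
Summing by uniform attention is a standard device. \citet{perez2019} locate the
head of a Turing machine by averaging its past moves. Their simulation, like the
simulation of recurrent networks by \citet{bhattamishra2020}, feeds each computed
state back to the decoder as a new input. The Agentic ICL prompt has no such
channel, so the recursion runs through depth, with weights shared as in
\citet{dehghani2019}.

\paragraph{Universality of Transformers.}
General approximation theorems are known for unmasked \citep{yun2020} and causal
\citep{horbatko2026,furuya2026} Transformers. One can regard the policy as an
arbitrary continuous function of the transcript and approximate it in this way,
even at constant depth. That route hands the whole recursion to an approximation
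theorem in a dimension that grows with $H$, and it does not exhibit a shared block
performing the learner's update. Here only a single step is approximated, in a
dimension independent of $H$, and no theorem about Transformers is invoked.

\section{Agentic ICL: The Closed-Loop Setting}

We recall the setting of \citet{wu2026}, identifying records, actions, and states
with their fixed-width encodings. After padding with zeros, records and actions
both lie in $\R^d$, where $d=\max(d_x,d_a)$ is the larger of their two widths.
States lie in $\R^{d_s}$. All norms are maximum norms.

\subsection{Histories and Legal Actions}

Fix a horizon $H$ and a finite action set $\Act$. An episode begins with a record
$h_0=x_0$. At turn $t$ the agent picks $a_t$ from a nonempty set
$\mathcal L(h_{t-1})\subseteq\Act$ determined by the public history. The
environment answers with a record $x_t$, giving $h_t=(h_{t-1},a_t,x_t)$. Histories
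formed in this way are \emph{legal}. The \emph{masked softmax} of
$\lambda\in\R^{|\Act|}$ is the distribution on $\mathcal L(h_{t-1})$ with weights
proportional to $e^{\lambda(a)}$.

\subsection{Recursive Learners}

A learner consists of an initialization $U_0$, updates $U_t$, and logit maps
$\ell_t$ with values in $\R^{|\Act|}$. Along a history its states are
\begin{equation}
s_1=U_0(x_0),\qquad s_{t+1}=U_t(s_t,a_t,x_t),
\label{eq:learner}
\end{equation}
and its decision rule $G_t(\cdot\mid s_t)$ is the masked softmax of
$\ell_t(s_t)$.

\begin{definition}[Regular learner]
A learner is regular if its records and states range over compact sets and the
maps $U_0,U_t,\ell_t$ are Lipschitz.
\end{definition}

\citet{wu2026} also list feed-forward approximability of these maps as a
hypothesis. It holds automatically, by fact (F2) in Appendix~\ref{app:proof}.

\section{Compiling Interactive Learners by Prefix Sums}
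\label{sec:compile}

We keep the original serialization, with one token per entry:
\begin{equation}
\Prompt(h_0)=[x_0,\SUM,\ACT],\qquad
\Prompt(h_t)=[\Prompt(h_{t-1}),a_t,x_t,\SUM,\ACT].
\label{eq:prompt}
\end{equation}
The Transformer's policy $\pi_\theta$ is the masked softmax of the logits it
outputs at the last token. In the theorem below, the first assertion is
Theorem~4.1 of \citet{wu2026}, and the second records the resources used by our
proof. The proof is in Appendix~\ref{app:proof}.

\begin{theorem}[Compilation by uniform attention]
\label{thm:main}
For every horizon $H$, regular learner, and $\epsilon>0$, some frozen causal
Transformer of depth $O(H)$ satisfies
\[
\max_{1\le t\le H}\ \sup_{\text{legal }h_{t-1}}
\TV\bigl(\pi_\theta(\cdot\mid\Prompt(h_{t-1})),\,
G_t(\cdot\mid s_t(h_{t-1}))\bigr)\le\epsilon .
\]
It can be taken to be $H+1$ copies of one block, with a single head whose query
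and key matrices are zero, a feed-forward network with one hidden ReLU layer, and
residual width $D=1+3d+2d_s+|\Act|$.
\end{theorem}

The idea is visible in the first two turns. Each token holds an increment to the
pair (current state, pending action). An action token adds its action. The next
record token advances the state and removes that action:
\[
\begin{array}{l|ccccccc}
\text{token}&x_0&\SUM&\ACT&a_1&x_1&\SUM&\ACT\\ \hline
\text{increment}&(s_1,0)&0&0&(0,a_1)&(s_2-s_1,\,-a_1)&0&0\\
\text{running sum}&(s_1,0)&(s_1,0)&(s_1,0)&(s_1,a_1)&(s_2,0)&(s_2,0)&(s_2,0)
\end{array}
\]
Each increment is a function of its own token and of the running sum just before
it. Every block recomputes all the increments by this rule. An increment computed
too early may be wrong, but it cannot affect earlier tokens and is later
overwritten. No token needs to know whether its input is ready.
Table~\ref{tab:compare} lists the steps that this removes.

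\begin{table}[ht]
\centering\small
\caption{The two proofs of the compilation theorem. Both use $H+1$ blocks.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet[Appendix~D]{wu2026} & Appendix~\ref{app:proof}\\
\midrule
Moving data & three heads and a routing lemma & one exact average\\
Scheduling updates & validity coordinate and readiness gates & not needed\\
Reading the action & separate block with a fourth head & the same block\\
Controlling error & routing, state, and logit estimates & one limit\\
Residual width & $O(H+d_x+d_a+d_s+|\Act|)$ & $O(d_x+d_a+d_s+|\Act|)$\\
\bottomrule
\end{tabular}
\end{table}

Since attention contributes no error, the construction becomes exact whenever the
feed-forward network can evaluate the learner's maps. For the next statement we
follow \citet{wu2026} in allowing deeper feed-forward networks and in placing the
turn counter in the state, so that $U_t=U$ and $\ell_t=\ell$ for $t\ge1$.

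\begin{proposition}[Exact compilation of ReLU learners]
\label{prop:exact}
Let the maps $U_0,U,\ell$ of a regular learner be ReLU networks with at most $q$
hidden layers each and $W$ hidden units in total. Then Theorem~\ref{thm:main}
holds with $\epsilon=0$ if the feed-forward network is allowed $q+3$ hidden
layers and $W+O((H+q)D)$ hidden units.
\end{proposition}

Appendix~\ref{app:exact} proves this and deduces the explicit logit bound of
\citet{wu2026} without its routing terms.

\section{Conclusion and Limitations}

A prefix average is the only communication between tokens that compilation
requires. Once tokens store increments, a shared block performs Picard iteration,
and correctness reduces to a telescoping sum.

Like the original result, ours concerns representability at a fixed horizon, in
real arithmetic and without layer normalization. The hidden width of the
feed-forward network depends on the learner, $H$, and $\epsilon$. We do not study
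rounding errors, claim that depth $H+1$ is necessary, or claim that training finds
these weights.

\section{AI Use Statement}

This paper and its proofs were produced by an AI system. The proofs have not been
checked in a proof assistant.

\clearpage
\appendix

\section{Proof of the Compilation Theorem}
\label{app:proof}

\paragraph{Architecture and classical facts.}
We use the causal softmax blocks of \citet{wu2026}. With one head, a block acts on
residual vectors $v_1,v_2,\ldots\in\R^D$ in two steps:
\[
v_j\leftarrow v_j+\frac{\sum_{i\le j}e^{\langle Qv_j,Kv_i\rangle}\,Vv_i}
{\sum_{i\le j}e^{\langle Qv_j,Kv_i\rangle}},
\qquad\text{then}\qquad
v_j\leftarrow v_j+f(v_j),
\]
where $f$ is a ReLU network. The proof relies on two textbook facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.6em,itemsep=1pt]
\item A continuous map from a closed subset of $\R^p$ to $\R^{p'}$ extends
continuously to $\R^p$ \citep{tietze1915}.
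\item On any compact set, a continuous map $\R^p\to\R^{p'}$ is a uniform limit of
ReLU networks with one hidden layer \citep{leshno1993}.
\end{enumerate}
A Lipschitz map extends continuously to the closure of its domain. By (F1) we may
therefore take $U_0,U_t,\ell_t$ to be defined and continuous on their whole
ambient spaces.

\paragraph{Residual coordinates.}
In \eqref{eq:prompt}, the action $a_t$ sits at position $4t$, the record $x_t$ at
$4t+1$, and the $\ACT$ token of turn $t$ at $4t-1$. There are at most $N=4H-1$
positions. Write a residual vector as
\[
(j,c,z,m,\lambda)\in\R\times\R^d\times\R^{d_s+d}\times\R^{d_s+d}\times\R^{|\Act|},
\]
standing for position, content, increment, mean, and logits. Token $j$ is embedded
as $(j,c_j,0,0,0)$, where $c_j$ is its record or action, and $c_j=0$ at $\SUM$ and
$\ACT$. This is a linear image of the embedding of \citet{wu2026}, since $j$ is a
linear function of their one-hot turn and type tags.

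\paragraph{The ideal block.}
Take $Q=K=0$ and $V(j,c,z,m,\lambda)=(0,0,0,z,0)$. The attention step then adds
$\frac1j\sum_{i\le j}z_i$ to $m_j$. In place of the feed-forward step, apply the
map
\begin{equation}
\Phi(j,c,z,m,\lambda)=\bigl(j,\;c,\;g_j(s,a,c),\;0,\;\ell_{\lceil j/4\rceil}(s)\bigr),
\qquad (s,a):=jm-z,
\label{eq:phi}
\end{equation}
where, for $j\in\{1,\ldots,N\}$,
\begin{equation}
g_j(s,a,c)=
\begin{cases}
(U_0(c),\,0), & j=1,\\
(0,\,c), & j=4t,\\
(U_t(s,a,c)-s,\,-a), & j=4t+1,\ t\ge1,\\
(0,\,0), & \text{otherwise.}
\end{cases}
\label{eq:g}
\end{equation}
Call the resulting block $B$. The slot $m$ is zero on entry to every application
of $B$. Hence the pair that $\Phi$ reads at position $j$ is
\begin{equation}
(s,a)=jm_j-z_j=\sum_{i<j}z_i ,
\label{eq:prefix}
\end{equation}
the sum of the earlier increments as they stood on entry to the block.

\begin{lemma}[Telescoping]
\label{lem:telescope}
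Apply $B$ repeatedly to the embedded prompt of a legal history that contains
$x_{t-1}$. For every $k\ge t$, after $k$ blocks the increments up to and including
the token $x_{t-1}$ sum to $(s_t,0)$.
\end{lemma}

\paragraph{Proof.}
We use induction on $t$. For $t=1$, every block writes $(U_0(x_0),0)=(s_1,0)$ at
the first token. Assume the claim for $t$, let the history contain $x_t$, and let
$k\ge t+1$. From the first block onward, the three tokens between $x_{t-1}$ and
$x_t$ hold the increments $0$, $0$, and $(0,a_t)$. Since $k-1\ge t$, the increments
preceding $x_t$ therefore sum to $(s_t,a_t)$ both before and after block $k$. By
\eqref{eq:g} and \eqref{eq:prefix}, block $k$ writes $(s_{t+1}-s_t,-a_t)$ at $x_t$.
The sum through $x_t$ is then
\[
(s_t,a_t)+(s_{t+1}-s_t,\,-a_t)=(s_{t+1},0).\tag*{$\square$}
\]

On $\Prompt(h_{t-1})$ with $t\le H$, block $H+1$ thus reads $(s_t,0)$ at the final
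$\ACT$ token and writes $\ell_t(s_t)$ there. So $B^{H+1}$ outputs the learner's
logits exactly.

\paragraph{Passing to a ReLU block.}
The map $\Phi$ is continuous on the closed set $\{1,\ldots,N\}\times\R^{D-1}$.
Extend it to $\R^D$ by (F1), which makes $B$ continuous everywhere. By (F2), choose
one-hidden-layer networks $f_n$ within $1/n$ of $\Phi-\mathrm{id}$ on $[-n,n]^D$.
Let $B_n$ be the Transformer block with the attention step above and feed-forward
network $f_n$. For each prompt length the attention step is a fixed linear map, so
$B_n\to B$ uniformly on compact sets.

It follows that $B_n^k\to B^k$ uniformly on any compact set $C$, for every $k$.
Indeed, suppose this holds for $k$, and let $C'$ be the compact set of points
within distance $1$ of $B^k(C)$. For large $n$ we have $B_n^k(C)\subseteq C'$, and
so for $v\in C$,
\[
\|B_n^{k+1}(v)-B^{k+1}(v)\|
\le\sup_{C'}\|B_n-B\|+\|B(B_n^k(v))-B(B^k(v))\|.
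\]
Both terms tend to zero uniformly in $v$, the second because $B$ is uniformly
continuous on $C'$.

There are $H$ prompt lengths, and the embedded legal prompts of each length lie in
a compact set. Hence, for a single large $n$, the logits output by $B_n^{H+1}$ are
within $\epsilon/2$ of $\ell_t(s_t)$ for all $t\le H$ and all legal $h_{t-1}$. The
two policies use the same mask, so $\pi_\theta(a)\ge e^{-\epsilon}G_t(a)$ for every
action $a$ at each such history. Therefore
\[
\TV(\pi_\theta,G_t)=\sum_a\bigl(G_t(a)-\pi_\theta(a)\bigr)_+
\le1-e^{-\epsilon}\le\epsilon ,
\]
which proves Theorem~\ref{thm:main}. \hfill$\square$

\section{Exact Compilation and an Explicit Error Bound}
\label{app:exact}

\paragraph{Proof of Proposition~\ref{prop:exact}.}
Run $B^{H+1}$ on all legal prompts. By continuity the vectors passed to $\Phi$ form
a bounded set, and their first coordinates lie in $\{1,\ldots,N\}$. It suffices to
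compute $\Phi-\mathrm{id}$ exactly on this set. We use two standard identities,
valid for integers $i,j$, for $b\in\{0,1\}$, and for $|y|\le R$:
\begin{align*}
\mathbf 1\{j=i\}&=\ReLU(j-i+1)-2\ReLU(j-i)+\ReLU(j-i-1),\\
by&=\ReLU\bigl(y+R(2b-1)\bigr)-Rb .
\end{align*}
Take $R$ to bound every quantity to which the second identity is applied.

The first hidden layer computes the $N$ indicators. The second computes
$jm=\sum_{i=1}^N i\,\mathbf 1\{j=i\}\,m$, and hence $(s,a)$, using $O(HD)$ units.
The next $q$ layers run one copy each of $U_0(c)$, $U(s,a,c)$, and $\ell(s)$ in
parallel. The last hidden layer multiplies each of the first three cases of
\eqref{eq:g} by the indicator of that case, which is a sum of position indicators.
A linear output layer then assembles $\Phi-\mathrm{id}$. Values needed later,
including the input and the three case indicators, are carried forward by
$y=\ReLU(y)-\ReLU(-y)$ at a cost of $O(D)$ units per layer. The total is $q+3$
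hidden layers and $W+O((H+q)D)$ units. \hfill$\square$

\paragraph{Error for a general learner.}
Consider a regular learner with maps $U_0,U,\ell$, where $U$ and $\ell$ have
Lipschitz constants $L_U$ and $L_\ell$. A real-valued Lipschitz function extends to
the ambient space with the same constant \citep{mcshane1934}; extend $U$ and $\ell$
coordinatewise in this way. Let the ReLU networks
$\widehat U_0,\widehat U,\widehat\ell$ have errors at most
$\delta_U,\delta_U,\delta_\ell$, for all records and actions and all states within
distance $1$ of the state set. Suppose that $\delta_U\sum_{i=0}^{H-1}L_U^i\le1$.

Let $\widehat s_t$ be the states that these networks produce in
\eqref{eq:learner}, and put $e_t=\|\widehat s_t-s_t\|$. Then $e_1\le\delta_U$, and
$e_{t+1}\le\delta_U+L_Ue_t$ whenever $e_t\le1$. By induction,
$e_t\le\delta_U\sum_{i=0}^{t-1}L_U^i\le1$ for $t\le H$.
Proposition~\ref{prop:exact} gives a Transformer whose logits are exactly
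$\widehat\ell(\widehat s_t)$, and
\[
\|\widehat\ell(\widehat s_t)-\ell(s_t)\|
\le\delta_\ell+L_\ell\,\delta_U\sum_{i=0}^{t-1}L_U^i .
\]
This is the logit bound of \citet[Appendix~D]{wu2026} with the routing error set
to zero.

\end{document}
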